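# Nearly minimal movement in every continuous seminorm for the split common fixed point problem for infinite families of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the split common fixed point problem for infinite families of demicontractive mappings in real Hilbert spaces, assuming that a solution exists and that each residual map is closed at zero. No uniform rate of convergence exists in this generality, so we measure a method by how far its iterates travel. We construct a strongly convergent method for which any $N$ non-overlapping increments, added with arbitrary signs, have norm $O(\log^2N)$, independently of the dimension. Hence each continuous linear functional of the iterates changes by $\varepsilon$ only $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ times. In contrast, every deterministic method that converges to the solution nearest to a given point makes order $\varepsilon^{-2}$ such changes on some instance, already in the plane. The same construction is worst-case optimal among deterministic convergent methods, up to a factor $O(\log^{5/2}N)$, for all continuous seminorms at once. It averages shrinking projections over a Gaussian anchor whose covariance is learned from earlier increments. The finite-dimensional Gaussian integrals involved are assumed to be evaluated exactly.

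**MSC:** 47H09; 47J25; 47B10; 68W27

**Keywords:** Split common fixed point problem; Demicontractive mappings; Infinite families; Fluctuation bounds; Nested convex sets

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and write $F(T)$ for the fixed point set of a mapping $T$. The *split feasibility problem* of Censor and Elfving [1] asks for a point of a closed convex set whose image under a bounded linear operator lies in a second closed convex set. Censor and Segal [2] replaced the two sets by fixed point sets. Moudafi [3] proved weak convergence of an algorithm for demicontractive mappings, and Eslamian and Eslamian [4] proved strong convergence for finite families of quasi-nonexpansive mappings.

In 2018, Hanjing and Suantai [5] considered the problem of finding a point of

$$\Gamma=\Big\{x\in\bigcap_{i=1}^\infty F(U_i):\ A_1x\in\bigcap_{i=1}^\infty F(S_i),\ A_2x\in\bigcap_{i=1}^\infty F(T_i)\Big\},\tag{1}$$

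where $A_1,A_2:H_1\to H_2$ are bounded linear operators and $\{U_i\}$, $\{S_i\}$, $\{T_i\}$ are infinite families of demicontractive mappings. Their algorithm evaluates only finitely many mappings at each step. With a constant anchor $u$ it reads

$$\begin{cases}
u_n=x_n+\sum_{i=1}^n\alpha_{n,i}\delta_nA_1^*(S_i-I)A_1x_n,\\
v_n=u_n+\sum_{i=1}^n\beta_{n,i}\theta_nA_2^*(T_i-I)A_2u_n,\\
y_n=v_n+\sum_{i=1}^n\gamma_{n,i}\tau_n(U_i-I)v_n,\\
x_{n+1}=\sigma_nu+(1-\sigma_n)y_n .
\end{cases}\tag{2}$$

Under demiclosedness and suitable control conditions, $\{x_n\}$ converges strongly to $P_\Gamma u$ [5, Corollary 3.7]. See [6] for recent work on infinitely many operators.

A method that has inspected finitely many mappings cannot exclude that a later one will move the solution. Thus no such method has a uniform rate of convergence or a valid stopping rule for (1). What can be bounded is how often, and how far, the answer has to be revised. For fluctuation bounds and the related notion of metastability, see [7–9].

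The basic estimate of this kind is Pythagorean. The *shrinking projection method* of Takahashi, Takeuchi and Kubota [10] takes $x_n=P_{K_n}u$ for decreasing closed convex sets $K_n\supset\Gamma$. If $d(u,\Gamma)\le R$, the squared lengths of its non-overlapping increments sum to at most $R^2$. So $N$ increments have total length at most $R\sqrt N$, and at most $R^2/\varepsilon^2$ of them have length $\varepsilon$ or more. Substitutes for this estimate in nonsymmetric Galerkin problems are given in [11, 12].

In finite dimensions more is known from the *convex body chasing problem* of Friedman and Linial [13]. For nested sets in a Euclidean ball of radius $R$ in $\mathbb R^d$, Bubeck, Klartag, Lee, Li and Sellke [14] showed that the Steiner point travels $O(R\min\{d,\sqrt{d\log N}\})$ in $N$ steps. A second algorithm of theirs travels $O(R\sqrt{d\log d})$, against a lower bound of order $R\sqrt d$. They also gave algorithms adapted to the $\ell_p$ norms. These bounds grow with $d$.

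In a split problem one is often interested in the data $A_1x_n$, or in a single measurement $\langle x_n,v\rangle$, rather than in $x_n$ itself. For nested *subspaces* the increments are orthogonal, and every $\langle x_n,v\rangle$ has total variation at most $R\|v\|$. For convex sets, the only dimension-free bound we know that holds for all $v$ is the Pythagorean one, $R\sqrt N\|v\|$.

**Question.** Can problem (1) be solved by one strongly convergent method whose iterates move, under every linear measurement, almost as little as they do for nested subspaces?

We answer this affirmatively. With the parameters $r=R$ and $\eta=1$, the method of Theorem 3.5 satisfies

$$\Big\|\sum_{k=1}^N\pm(x_{n_k}-x_{m_k})\Big\|\le65R(1+\log N)^2\tag{3}$$

for all signs and all $m_1\le n_1\le m_2\le\dots\le n_N$. It follows that, for every continuous seminorm, the movement of this one sequence is within a factor $140(1+\log N)^{5/2}$ of the best worst-case bound of any deterministic convergent method, even one designed for that seminorm (Theorems 3.5 and 3.7).

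The exact limit $P_\Gamma u$ of (2) has to be given up to obtain (3). If the limit must lie within $\eta R$ of $P_\Gamma u$ and $\dim H_1\ge2$, the optimal worst-case movement of a unit functional has order $R\min\{\sqrt N,1/\eta\}$, up to a factor $(1+\log N)^2$.

Several ingredients are borrowed:

- The cuts are those of the shrinking projection method [10].
- Averaging over a random perturbation is the idea behind the Steiner point [14, 15]. A tail estimate like Lemma 3.1(iii) and a coordinate adversary like that of Theorem 3.7(a) appear in [14].
- Rank-one adaptation of a matrix is familiar from online learning [16, 17].
- Lemmas 2.5 and 3.3 are standard arguments from the theory of summing operators [18].

To our knowledge, the rule for the covariance, the estimate (3) and the simultaneous optimality are new.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, and we use the following notation.

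(i) $d(x,K)$ is the distance from $x$ to $K$, and $P_K$ is the metric projection.

(ii) $(z\otimes z)x=\langle x,z\rangle z$, and $S\preceq S'$ means that $S'-S$ is positive semidefinite.

(iii) A *covariance* is a self-adjoint positive semidefinite operator $C$ of finite rank, and $\mathcal N(0,C)$ is the corresponding centered Gaussian law.

(iv) $\nu_v(x)=|\langle x,v\rangle|$, and $\nu_A(x)=\|Ax\|$ for a bounded linear operator $A$ into a Hilbert space.

**Definition 2.1** A mapping $T:H\to H$ is *$k$-demicontractive*, where $k\in[0,1)$, if $F(T)\ne\emptyset$ and
$$\|Ty-z\|^2\le\|y-z\|^2+k\|y-Ty\|^2\quad\text{for all }y\in H,\ z\in F(T).$$
We say that $I-T$ is *closed at zero* if $y_n\to y$ and $y_n-Ty_n\to0$, both in norm, imply $Ty=y$.

Closedness at zero follows from continuity of $T$, and also from demiclosedness of $I-T$ at zero.

**Lemma 2.2** *For a $k$-demicontractive mapping $T$, put*
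$$Q(T,y)=\Big\{z:\langle y-Ty,y-z\rangle\ge\tfrac{1-k}2\|y-Ty\|^2\Big\}.$$
*Then $F(T)=\bigcap_yQ(T,y)$, and $\|y-Ty\|\le\frac2{1-k}\|y-z\|$ for all $z\in Q(T,y)$.*

*Proof* Expanding the square in Definition 2.1 gives $F(T)\subset Q(T,y)$. The inequality follows from the Cauchy–Schwarz inequality. Taking $y=z$ in it gives the reverse inclusion. □

In particular, $\Gamma$ is closed and convex.

**Definition 2.3** Let $\{x_n\}_{n\ge0}\subset H$, and let $\nu$ be a continuous seminorm. Vectors $x_{n_k}-x_{m_k}$ with $m_1\le n_1\le m_2\le n_2\le\cdots$ are called *non-overlapping increments*.

(i) The *movement* $V_N(\nu)$ is the supremum of $\sum_{k=1}^N\nu(x_{n_k}-x_{m_k})$ over $N$ such increments.

(ii) The *number of $\varepsilon$-fluctuations* $J_\varepsilon(\nu)$ is the supremum of the number of such increments with $\nu(x_{n_k}-x_{m_k})\ge\varepsilon$.

(iii) The sequence has *finite $p$-variation* in $\nu$ if the sums $\sum_k\nu(x_{n_k}-x_{m_k})^p$ are uniformly bounded.

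The supremum of the left side of (3) equals $\sup_{\|v\|=1}V_N(\nu_v)$.

**Definition 2.4** For an orthonormal system $e_1,\dots,e_n$, put
$$\alpha_k=\inf\{\nu(e_k+y):y\in\operatorname{span}\{e_{k+1},\dots,e_n\}\}.$$
Let $\tau_N(\nu)$ be the supremum of $(\sum_k\alpha_k^2)^{1/2}$ over all such systems with $n\le N$.

**Lemma 2.5** *Every $n$-dimensional subspace $E$ has an orthonormal basis such that, for each $k$,*
$$\alpha_k=\nu(e_k)=\max\{\nu(y):y\in\operatorname{span}\{e_k,\dots,e_n\},\ \|y\|=1\}.$$

*Proof* Choose $e_k$ to maximize $\nu$ on the unit sphere of $E\cap\{e_1,\dots,e_{k-1}\}^\perp$. For $y\in\operatorname{span}\{e_{k+1},\dots,e_n\}$ and $s>0$,
$$(1+s)\nu(e_k)\le s\nu(e_k+y)+\nu(e_k-sy)\le s\nu(e_k+y)+\nu(e_k)\sqrt{1+s^2\|y\|^2}.$$
Subtract $\nu(e_k)$, divide by $s$ and let $s\downarrow0$. This gives $\nu(e_k)\le\nu(e_k+y)$. □

**Example 2.6** By Lemma 2.5, $\tau_N(\nu_A)$ is the supremum of the Hilbert–Schmidt norms $\|A|_E\|_{HS}$ over subspaces with $\dim E\le N$. If $A$ is compact with singular values $s_1\ge s_2\ge\cdots$, then $\tau_N(\nu_A)=(s_1^2+\dots+s_N^2)^{1/2}$. Also $\tau_N(\nu_v)=\|v\|$ and $\tau_N(\|\cdot\|)=\sqrt{\min\{N,\dim H\}}$.

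**Lemma 2.7** ([19]) *Let $K\subset H$ be nonempty, closed and convex. Then:*

(i) *$\langle y-P_Ky,z-P_Ky\rangle\le0$ for all $y\in H$ and $z\in K$;*

(ii) *$2P_K-I$ is nonexpansive;*

(iii) *$\varphi_K=\frac12d(\cdot,K)^2$ is convex and Fréchet differentiable, with $\nabla\varphi_K=I-P_K$.*

We also use standard facts about $\xi\sim\mathcal N(0,C)$. We have $\mathbb E\|\xi\|^2=\operatorname{tr}C$ and $\mathbb E\|\xi\|^4\le3(\operatorname{tr}C)^2$. If $G$ has a Lipschitz gradient, integration by parts gives

$$\mathbb E[\langle\xi,h\rangle G(\xi)]=\langle Ch,\mathbb E\nabla G(\xi)\rangle\quad\text{for all }h\in H.\tag{4}$$

## 3 Results and discussion

Fix $u\in H$. For a nonempty closed convex set $K$ and a covariance $C$, define
$$x(K,C)=\mathbb E\,P_K(u+\xi),\qquad t(K,C)=\mathbb E\,\varphi_K(u+\xi),\qquad\xi\sim\mathcal N(0,C).$$
Since $K$ is closed and convex, $x(K,C)\in K$.

The number $t$ will serve as a potential. The first lemma shows that a move always costs at least half its squared length in potential. In directions where the anchor has variance, the cost is almost linear in the length.

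**Lemma 3.1** *Let $K'\subset K$ be nonempty closed convex sets, and let $C\preceq C'$ be covariances. Put $\Delta=x(K',C')-x(K,C)$ and $D=t(K',C')-t(K,C)$. Then:*

(i) *$\|x(K,C)-u\|^2$ and $2t(K,C)$ are both at most $d(u,K)^2+\operatorname{tr}C$;*

(ii) *$\|\Delta\|^2\le2D$, and in particular $D\ge0$;*

(iii) *if $d(u,K')\le R$, $\operatorname{tr}C'\le R^2$ and $D>0$, then $\langle C\Delta,\Delta\rangle\le9D^2\log(3R^2/D)$.*

*Proof* By translation we may assume that $u=0$.

(i) Let $p=P_K\xi$ and $p_0=P_K0$. By Lemma 2.7(i),
$$\|p\|^2-\|p_0\|^2=2\langle p,p-p_0\rangle-\|p-p_0\|^2\le2\langle\xi,p-p_0\rangle-\|p-p_0\|^2\le\|\xi\|^2.$$
Taking expectations and using Jensen's inequality gives the first bound. The second follows from $d(\xi,K)\le\|\xi-p_0\|$.

(ii) Let $\zeta\sim\mathcal N(0,C'-C)$ be independent of $\xi$, and put
$$G(y)=\mathbb E\,\varphi_{K'}(y+\zeta)-\varphi_K(y).$$
Jensen's inequality and $K'\subset K$ give $G\ge0$. Since $\mathbb E\zeta=0$,
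$$\nabla G(y)=P_Ky-\mathbb E\,P_{K'}(y+\zeta)=\tfrac12\big[(2P_K-I)y-\mathbb E(2P_{K'}-I)(y+\zeta)\big].$$
So $\nabla G$ is $1$-Lipschitzian, and
$$0\le G(y-\nabla G(y))\le G(y)-\tfrac12\|\nabla G(y)\|^2.$$
As $\mathbb EG(\xi)=D$ and $\mathbb E\nabla G(\xi)=-\Delta$, we obtain $\|\Delta\|^2\le\mathbb E\|\nabla G(\xi)\|^2\le2D$.

(iii) Put $a=\langle C\Delta,\Delta\rangle^{1/2}$. Note that $D\le R^2$ by (i), so we may suppose that $a>0$. The variable $Z=-\langle\xi,\Delta\rangle/a$ is standard normal, and (4) gives $a=\mathbb E[ZG(\xi)]$.

Comparing with the point $P_{K'}0$, we have $0\le G(y)\le\frac32R^2+\|y\|^2$. Therefore
$$(\mathbb EG(\xi)^2)^{1/2}\le(\tfrac32+\sqrt3)R^2\le4R^2.$$
For $\lambda>0$ we have $\mathbb E(Z-\lambda)_+^2\le\frac12e^{-\lambda^2/2}$. Hence
$$a\le\lambda D+\mathbb E[(Z-\lambda)_+G(\xi)]\le\lambda D+3R^2e^{-\lambda^2/4}.$$
Take $\lambda=2\sqrt{\log(3R^2/D)}$, which exceeds $2$. Then $a\le(\lambda+1)D\le3D\sqrt{\log(3R^2/D)}$. □

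An anchor of bounded trace cannot have substantial variance in all directions. We will therefore add variance in the directions in which the iterates have moved. The next lemma controls this feedback.

**Lemma 3.2** *Let $0<\delta\le\Lambda$, and let $W_0,\dots,W_B$ be self-adjoint operators with $\delta I\preceq W_b\preceq\Lambda I$. Suppose that $W_{b+1}\succeq W_b+z_b\otimes z_b$ for $0\le b<B$. Then, for every $v\in H$,*
$$\sum_{b<B}\frac{\langle W_b^{-1/2}z_b,v\rangle^2}{1+\langle W_b^{-1}z_b,z_b\rangle}\le\Big(\frac{4+\log(\Lambda/\delta)}\pi\Big)^2\|v\|^2 .$$

*Proof* Put $\hat z_b=(1+\langle W_b^{-1}z_b,z_b\rangle)^{-1/2}z_b$ and $X_b(s)=(W_b+sI)^{-1}$ for $s>0$. Inversion reverses the operator order, so the Sherman–Morrison formula gives
$$X_b(s)-X_{b+1}(s)\succeq\frac{X_b(s)z_b\otimes X_b(s)z_b}{1+\langle X_b(s)z_b,z_b\rangle}\succeq X_b(s)\hat z_b\otimes X_b(s)\hat z_b .$$
Summing over $b$, we get
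$$\sum_{b<B}\langle X_b(s)\hat z_b,v\rangle^2\le\Big(\frac1{\delta+s}-\frac1{\Lambda+s}\Big)\|v\|^2\le\frac{\Lambda\|v\|^2}{(\delta+s)(\Lambda+s)}.$$
Now $W_b^{-1/2}=\frac1\pi\int_0^\infty X_b(s)s^{-1/2}\,ds$. By Minkowski's integral inequality,
$$\Big(\sum_{b<B}\langle W_b^{-1/2}\hat z_b,v\rangle^2\Big)^{1/2}\le\frac{\|v\|}\pi\int_0^\infty\sqrt{\frac{\Lambda}{s(\delta+s)(\Lambda+s)}}\,ds .$$
The integrand is at most $(s\delta)^{-1/2}$ on $(0,\delta)$, at most $1/s$ on $(\delta,\Lambda)$, and at most $\Lambda^{1/2}s^{-3/2}$ on $(\Lambda,\infty)$. So the integral is at most $4+\log(\Lambda/\delta)$. □

**Lemma 3.3** *Suppose that $\sum_{k=1}^N|\langle y_k,v\rangle|\le L\|v\|$ for all $v\in H$. Then, for every bounded linear $A$ into a Hilbert space and every continuous seminorm $\nu$,*
$$\sum_{k=1}^N\|Ay_k\|\le\sqrt{\pi/2}\,L\,\tau_N(\nu_A),\qquad\sum_{k=1}^N\nu(y_k)\le\sqrt{\pi(1+\log_2N)}\,L\,\tau_N(\nu).$$

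*Proof* Let $E=\operatorname{span}\{y_k\}$, and let $g$ be a standard Gaussian vector in $A(E)$. Then
$$\sum_k\|Ay_k\|=\sqrt{\pi/2}\;\mathbb E\sum_k|\langle y_k,(A|_E)^*g\rangle|\le\sqrt{\pi/2}\,L\,\|A|_E\|_{HS}.\tag{5}$$
By Example 2.6, this proves the first inequality.

Next take the basis $e_1,\dots,e_n$ of $E$ from Lemma 2.5, so that $\alpha_1\ge\dots\ge\alpha_n$. For $2^i\le n$, let $\Pi_i$ be the orthogonal projection onto $\operatorname{span}\{e_l:2^i\le l<2^{i+1},\ l\le n\}$. Then $\nu(y)\le\sum_i\alpha_{2^i}\|\Pi_iy\|$ on $E$. Applying (5) to each $\Pi_i$ gives
$$\sum_k\nu(y_k)\le\sqrt{\pi/2}\,L\sum_i2^{i/2}\alpha_{2^i}.$$
The last sum has at most $1+\log_2N$ terms, and $\sum_i2^i\alpha_{2^i}^2\le2\sum_l\alpha_l^2$. The Cauchy–Schwarz inequality finishes the proof. □

We now define a rule that selects points from decreasing sets $K_0\supset K_1\supset\cdots$. Fix $r>0$ and $\eta\in(0,1]$, and put $\delta_j=r^2\exp(-2^j)$ for $j\ge1$. Start with $C_0=0$ and with a marker $\mu_j=j$ for each level $j\ge1$. At step $n\ge0$, do the following.

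**(R1)** Set $x_n=x(K_n,C_n)$ and $t_n=t(K_n,C_n)$.

**(R2)** For each $j$ with $1\le j<n$ and $t_n-t_{\mu_j}\ge\delta_j$, put
$$w=(C_{\mu_j}+\delta_jI)^{1/2}(x_n-x_{\mu_j}),\qquad z_{n,j}=\eta\,2^{-j/2}(t_n-t_{\mu_j})^{1/2}\frac w{\|w\|},$$
with $z_{n,j}=0$ if $w=0$, and then reset $\mu_j=n$. For all other $j$ put $z_{n,j}=0$.

**(R3)** Set $C_{n+1}=C_n+\sum_jz_{n,j}\otimes z_{n,j}$.

The rule is deterministic, and $x_n$ depends only on $K_0,\dots,K_n$.

**Theorem 3.4** *Let $K_0\supset K_1\supset\cdots$ be closed convex subsets of $H$ with $K_\infty=\bigcap_nK_n\neq\emptyset$, and let $\{x_n\}$ be generated by* (R1)–(R3). *Let $R\ge\max\{r,d(u,K_\infty)\}$, and put $\ell_N=1+\log(NR/r)$.*

*Then $x_n\in K_n$, and $\{x_n\}$ converges strongly to a point $\bar x\in K_\infty$ with $\|\bar x-u\|^2\le(1+\eta^2)d(u,K_\infty)^2$. Moreover, for every $N\ge1$:*

(a) *$V_N(\nu_v)\le\min\{\sqrt{2N},\,65\eta^{-1}\ell_N^2\}\,R\|v\|$ for every $v\in H$;*

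(b) *$V_N(\nu_A)\le82\,\eta^{-1}\ell_N^2\,R\,\tau_N(\nu_A)$ for every bounded linear $A$ into a Hilbert space;*

(c) *$V_N(\nu)\le140\,\eta^{-1}\ell_N^{5/2}\,R\,\tau_N(\nu)$ for every continuous seminorm $\nu$.*

*Proof* *Step 1. Convergence.* The sets decrease and the covariances increase. By Lemma 3.1(ii), $\{t_n\}$ is nondecreasing and
$$\|x_n-x_m\|^2\le2(t_n-t_m)\quad\text{for }m\le n.\tag{6}$$
For each level $j$, the differences $t_n-t_{\mu_j}$ used in (R2) telescope. Hence
$$\operatorname{tr}C_n\le\eta^2\sum_{j\ge1}2^{-j}t_n=\eta^2t_n .$$
Write $d=d(u,K_\infty)$. Lemma 3.1(i) gives $2t_n\le d^2+\operatorname{tr}C_n\le d^2+t_n$. Therefore
$$t_n\le d^2\le R^2,\qquad\operatorname{tr}C_n\le\eta^2d^2\le R^2.\tag{7}$$
By (6) and (7), $\{x_n\}$ is a Cauchy sequence. Its limit lies in every $K_n$ and satisfies the stated bound by Lemma 3.1(i). The bound $\sqrt{2N}R\|v\|$ in (a) follows from (6), (7) and the Cauchy–Schwarz inequality.

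*Step 2. Choice of a level.* Fix $N$ and $v$, and write $\ell=\ell_N\ge1$. Let $j\ge1$ be the least integer with $2^j\ge2\log N$. Put $\delta=\delta_j$ and $\kappa=\eta^22^{-j}$. Either $2^j=2$ or $2^j<4\log N$, so
$$N\sqrt\delta\le R,\qquad2^j\le4\ell,\qquad\log(R^2/\delta)=2^j+2\log(R/r)\le4\ell.\tag{8}$$

Let $j=s_0<s_1<\dots<s_B$ be the successive values of the marker $\mu_j$. There are finitely many, because $t_n\le R^2$ and each reset requires an increase of at least $\delta$. Put $s_{B+1}=s_B+1$ and $W_b=C_{s_b}+\delta I$ for $0\le b\le B+1$. For $0\le b<B$, put
$$\Delta_b=x_{s_{b+1}}-x_{s_b},\qquad D_b=t_{s_{b+1}}-t_{s_b}\ge\delta,\qquad z_b=z_{s_{b+1},j}.$$
The term $z_b\otimes z_b$ enters the covariance at time $s_{b+1}+1\le s_{b+2}$. Hence $W_{b+2}\succeq W_b+z_b\otimes z_b$. Also $\delta I\preceq W_b\preceq2R^2I$ by (7).

We apply Lemma 3.2 separately to the even and the odd indices. By (8), $(4+\log(2R^2/\delta))/\pi\le3\ell$, so
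$$\sum_{b<B}\frac{\langle W_b^{-1/2}z_b,v\rangle^2}{1+\langle W_b^{-1}z_b,z_b\rangle}\le18\ell^2\|v\|^2.\tag{9}$$

*Step 3. Movement between markers.* Suppose that $\Delta_b\ne0$, and put $a_b^2=\langle W_b\Delta_b,\Delta_b\rangle$. By Lemma 3.1(iii), (6), (8) and $D_b\ge\delta$,
$$a_b^2\le9D_b^2\log(3R^2/\delta)+2\delta D_b\le48\ell D_b^2 .$$
By (R2), $W_b^{-1/2}z_b=\sqrt{\kappa D_b}\,\Delta_b/a_b$. So the $b$th term of (9) equals
$$\frac{\langle\Delta_b,v\rangle^2}{a_b^2/(\kappa D_b)+\|\Delta_b\|^2}\ \ge\ \frac{\langle\Delta_b,v\rangle^2}{(48\ell/\kappa+2)D_b}\ \ge\ \frac{\kappa}{50\ell}\cdot\frac{\langle\Delta_b,v\rangle^2}{D_b}.$$
Since $1/\kappa\le4\ell/\eta^2$, inequality (9) gives
$$\sum_{b<B}\frac{\langle\Delta_b,v\rangle^2}{D_b}\le3600\,\eta^{-2}\ell^4\|v\|^2 .$$
As $\sum_bD_b\le R^2$, the Cauchy–Schwarz inequality yields
$$\sum_{b<B}|\langle\Delta_b,v\rangle|\le60\,\eta^{-1}\ell^2R\|v\|.\tag{10}$$

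*Step 4. Arbitrary increments.* Put $n^*=n$ for $n\le j$. For $n>j$, let $n^*$ be the largest of $s_0,\dots,s_B$ not exceeding $n$. The map $n\mapsto n^*$ is nondecreasing, and $t_n-t_{n^*}<\delta$ by (R2). So (6) gives $\|x_n-x_{n^*}\|\le\sqrt{2\delta}$.

Replace every endpoint $n$ of $N$ given non-overlapping increments by $n^*$. This yields
$$V_N(\nu_v)\le2N\sqrt{2\delta}\,\|v\|+\sum_{n<j}\|x_{n+1}-x_n\|\,\|v\|+\sum_{b<B}|\langle\Delta_b,v\rangle|.$$
By (8), the first term is at most $2\sqrt2R\|v\|$. By (6)–(8), the second is at most $\sqrt{2j}\,R\|v\|\le2\sqrt\ell\,R\|v\|$. Together with (10), this proves (a).

Finally, (b) and (c) follow from (a) and Lemma 3.3, using $1+\log_2N\le\ell/\log2$. □

We now return to problem (1). Let $i(0),i(1),\dots$ be a sequence in which every positive integer occurs infinitely often.

**Theorem 3.5** *Let $A_1,A_2:H_1\to H_2$ be bounded linear operators. Let $\{S_i\}$ and $\{T_i\}$ be families of $k_1$- and $k_2$-demicontractive mappings on $H_2$, and let $\{U_i\}$ be a family of $k_3$-demicontractive mappings on $H_1$. Suppose that all $I-S_i$, $I-T_i$ and $I-U_i$ are closed at zero, and that $\Gamma\ne\emptyset$. For $u\in H_1$, $r>0$ and $\eta\in(0,1]$, let*

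$$\begin{cases}
K_0=H_1,\\
x_n\text{ and }C_{n+1}\text{ be given by (R1)–(R3)},\\
K_{n+1}=K_n\cap Q(U_{i(n)},x_n)\cap A_1^{-1}Q(S_{i(n)},A_1x_n)\cap A_2^{-1}Q(T_{i(n)},A_2x_n).
\end{cases}\tag{11}$$

*Then $\{x_n\}$ converges strongly to a point $\bar x\in\Gamma$ with*
$$\|\bar x-P_\Gamma u\|\le\eta\,d(u,\Gamma).$$
*The estimates* (a)–(c) *of Theorem 3.4 hold for every $R\ge\max\{r,d(u,\Gamma)\}$.*

*Proof* By Lemma 2.2 and induction, each $K_n$ is closed, convex and contains $\Gamma$. Thus (11) is well defined, $d(u,K_\infty)\le d(u,\Gamma)$, and Theorem 3.4 applies. Let $\bar x$ be the limit.

Since $x_{n+1}\in K_{n+1}$, Lemma 2.2 gives
$$\|(I-S_{i(n)})A_1x_n\|\le\frac2{1-k_1}\|A_1(x_{n+1}-x_n)\|\to0.\tag{12}$$
Fix $i$ and pass to the subsequence with $i(n)=i$. Closedness at zero gives $A_1\bar x\in F(S_i)$. In the same way, $A_2\bar x\in F(T_i)$ and $\bar x\in F(U_i)$. Hence $\bar x\in\Gamma$.

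Finally, Lemma 2.7(i) and Theorem 3.4 give
$$\|\bar x-P_\Gamma u\|^2\le\|\bar x-u\|^2-d(u,\Gamma)^2\le\eta^2d(u,\Gamma)^2 .\qquad\square$$

**Corollary 3.6** *In the setting of Theorem 3.5, the following hold.*

(i) *If $\|v\|=1$ and $0<\varepsilon\le R$, then, with an absolute constant $c$,*
$$J_\varepsilon(\nu_v)\le c\,\frac R{\eta\varepsilon}\Big(1+\log\frac{R^2}{\eta\varepsilon r}\Big)^2 .$$

(ii) *If $\tau_N(\nu)=O(N^\gamma)$ with $0\le\gamma\le\frac12$, then $\{x_n\}$ has finite $p$-variation in $\nu$ for every $p>1/(1-\gamma)$. In particular, $\{\langle x_n,v\rangle\}$ and every Hilbert–Schmidt image of $\{x_n\}$ have finite $p$-variation for all $p>1$.*

(iii) *The accumulated residual satisfies*
$$\sum_{n<N}\|(I-S_{i(n)})A_1x_n\|\le\frac{164}{1-k_1}\,\eta^{-1}\ell_N^2\,R\,\tau_N(\nu_{A_1}).$$
*It is $O(\log^2N)$ if $A_1$ is Hilbert–Schmidt. The same statements hold for $T_i$, $A_2$ and $k_2$.*

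*Proof* (i) Suppose that there are $J\ge1$ fluctuations. Put $X=R/(\eta\varepsilon)\ge1$ and $Y=JR/r\ge1$. Estimate (a) gives $J\le65X(1+\log Y)^2$. Since $1+\log Y\le4Y^{1/4}$, it follows that $Y\le(1040XR/r)^2$. Substituting this bound into the previous inequality proves (i).

(ii) The $k$th largest of any collection of non-overlapping increments has seminorm at most $V_k(\nu)/k$. By (c), this is $O(k^{\gamma-1}\ell_k^{5/2})$, which is $p$-summable.

(iii) Combine (12) with (b). □

Next we prove lower bounds. Fix $H_1$, $H_2$, $A_1$, $A_2$, $u$ and $R>0$. A *test instance* is an instance of (1) with the following properties:

- $S_i=T_i=I$ for all $i$;
- every $U_i$ is the metric projection onto a closed convex set;
- $\Gamma\neq\emptyset$ and $d(u,\Gamma)\le R$.

A *convergent method* is a deterministic procedure that learns about the $U_i$ only by evaluating them, produces each $x_n$ after finitely many evaluations, and converges strongly to a point of $\Gamma$ on every test instance. It may know all the other data, including the seminorm in (a) and the vector $v$ in (b) below. Both (2), under the conditions of [5], and (11) are convergent methods.

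**Theorem 3.7** *For every convergent method and every $N\ge1$, the following hold.*

(a) *For every continuous seminorm $\nu$ and every $\theta\in(0,1)$, some test instance has $V_N(\nu)\ge\theta R\,\tau_N(\nu)$.*

(b) *Let $\dim H_1\ge2$, $\|v\|=1$ and $0\le\eta\le1$. Suppose that the limit always lies within $\eta R$ of $P_\Gamma u$. Then some test instance has*
$$V_N(\nu_v)\ge\tfrac1{50}R\min\{\sqrt N,1/\eta\},$$
*where $1/0=\infty$. If $\eta=0$, then for each $\varepsilon>0$ some test instance has $J_\varepsilon(\nu_v)\ge\lfloor R^2/(16\varepsilon^2)\rfloor$.*

(c) *If $\dim H_1=\infty$ and $0<\varepsilon\le R/2$, there are a test instance and a unit vector $v$ with $J_\varepsilon(\nu_v)\ge R/(8\varepsilon)$.*

*Proof* We first describe a common construction. Fix $\beta>0$. Closed convex sets $K_0\supset\dots\supset K_M$, each meeting the closed ball of radius $R$ about $u$, will be chosen one after another, together with indices $i_0<\dots<i_M$.

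Let $\mathcal I_k$ be the instance with $U_{i_l}=P_{K_l}$ for $l\le k$ and all other $U_i=I$. Its solution set is $K_k$, so the method converges on it to some $y_k\in K_k$. Choose $n_k>n_{k-1}$ with $\|x_{n_k}-y_k\|<\beta$. Then choose $i_{k+1}>i_k$ larger than every index evaluated up to that output. The method produces the same $x_0,\dots,x_{n_k}$ on all later instances. Hence, on $\mathcal I_M$,
$$\|x_{n_k}-y_k\|<\beta\quad\text{for }0\le k\le M.$$
The set $K_k$ may depend on $y_0,\dots,y_{k-1}$. Since $\beta$ is arbitrary, it suffices to estimate the increments of $\{y_k\}$.

(a) We may assume that $\tau_N(\nu)>0$. Take an orthonormal system $e_1,\dots,e_M$ with $M\le N$ and $\alpha:=(\sum_k\alpha_k^2)^{1/2}>\theta\tau_N(\nu)$. Put $\lambda_k=R\alpha_k/\alpha$ and
$$K_0=u+\operatorname{span}\{e_1,\dots,e_M\},\qquad K_k=\{x\in K_{k-1}:\langle x-u,e_k\rangle=\pm\lambda_k\}.$$
The sign is chosen opposite to that of $\langle y_{k-1}-u,e_k\rangle$, and arbitrarily if this number is zero. Each $K_k$ meets the ball, because $\sum_k\lambda_k^2=R^2$.

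The vector $y_k-y_{k-1}$ lies in $\operatorname{span}\{e_k,\dots,e_M\}$, and its $e_k$-coordinate has modulus at least $\lambda_k$. Hence
$$\sum_k\nu(y_k-y_{k-1})\ge\sum_k\lambda_k\alpha_k=R\alpha>\theta R\,\tau_N(\nu).$$

(b) For $\eta>1/8$ the claim follows from (a), because $\tau_N(\nu_v)=1$. Otherwise put $M=\min\{N,\lfloor1/(64\eta^2)\rfloor\}\ge1$ and $b=R/(4\sqrt M)$. Take a unit vector $e\perp v$, and set
$$p_l=u+(-1)^lb\,v+\Big(\frac R2+\frac{4b^2l}R\Big)e\quad(0\le l\le M),\qquad K_k=\operatorname{conv}\{p_l:l\ge k\}.$$
Then $\|p_l-u\|\le R$. For $l>k$ we have $\langle p_k-u,p_l-p_k\rangle\ge-2b^2+2b^2=0$, so $P_{K_k}u=p_k$.

It follows that $\|y_k-p_k\|\le\eta R\le b/2$, and therefore $|\langle y_k-y_{k-1},v\rangle|\ge b$. These increments sum to at least
$$Mb=\tfrac14R\sqrt M\ge\tfrac1{46}R\min\{\sqrt N,1/\eta\}.$$
If $\eta=0$, take $N=\lfloor R^2/(16\varepsilon^2)\rfloor$, which we may assume positive. Then each of the $N$ increments has $|\langle y_k-y_{k-1},v\rangle|=2b\ge2\varepsilon$.

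(c) Use the sets of (a) with $M=\lfloor R/(2\varepsilon)\rfloor$, any orthonormal $e_1,\dots,e_M$, and $\lambda_k=R/\sqrt M$. Let $v=M^{-1/2}\sum_l\sigma_le_l$ with independent uniform signs $\sigma_l$. Whatever the other signs are, at least one value of $\sigma_k$ gives
$$|\langle y_k-y_{k-1},v\rangle|\ge R/M\ge2\varepsilon.$$
So for some choice of signs this holds for at least $M/2\ge R/(8\varepsilon)$ indices $k$. □

**Remark 3.8** Take $r=R$. For $\eta=1$, Theorems 3.5 and 3.7(a) show that the single method (11) is within a factor $140(1+\log N)^{5/2}$ of the optimal worst-case movement for every continuous seminorm. Theorem 3.7(b) matches estimate (a), up to a factor of order $(1+\log N)^2$, for every $\eta\in(0,1]$. Its case $\eta=0$ applies to (2) and to the shrinking projection method. Theorem 3.7(c) shows that the power $\varepsilon^{-1}$ in Corollary 3.6(i) cannot be improved in infinite dimensions.

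**Remark 3.9** The anchor has to be adapted. Let $\dim H=\infty$, and let $\xi$ be any fixed square-integrable random vector. There are planes on which the orthogonal projection of $\xi$ has arbitrarily small second moment. Place the sets of Theorem 3.7(b), with $M=N$, in the translate of such a plane through $u$. Then $\mathbb EP_{K_k}(u+\xi)$ is within $b/2$ of $p_k$, so this selection has $V_N(\nu_v)\ge R\sqrt N/4$.

**Remark 3.10** Each step of (11) evaluates three of the given mappings. It uses the constants $k_1,k_2,k_3$, but neither $\|A_1\|$, $\|A_2\|$ nor $d(u,\Gamma)$. The set $K_n$ is an intersection of at most $3n$ half-spaces. By induction, $x_n-u$ and the range of $C_{n+1}$ lie in the span of their normals. So (R1) consists of Gaussian integrals in dimension at most $3n$. We assume that these are evaluated exactly, and we make no claim about their arithmetic cost. As in [10], the storage grows with $n$.

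## 4 Applications

A nonexpansive mapping with a fixed point is $0$-demicontractive and continuous. So Theorem 3.5 and Corollary 3.6 apply, with $k_1=k_2=k_3=0$, to the three problems treated in [5].

### 4.1 The split common null point problem

For a maximal monotone operator $M$, the resolvent $(I+M)^{-1}$ is nonexpansive and its fixed point set is $M^{-1}0$ [19].

**Theorem 4.1** *Let $M_i$ be maximal monotone on $H_1$, and let $M_i'$ and $M_i''$ be maximal monotone on $H_2$. Suppose that*
$$\Omega=\{x:\ 0\in M_ix,\ 0\in M_i'A_1x,\ 0\in M_i''A_2x\text{ for all }i\}\ne\emptyset.$$
*If $U_i$, $S_i$, $T_i$ in* (11) *are the respective resolvents, then the conclusions of Theorem 3.5 hold with $\Omega$ in place of $\Gamma$.*

### 4.2 The split variational inequality problem

Let $E$ be nonempty, closed and convex. Let $g$ be $\alpha$-inverse strongly monotone, that is, $\langle gx-gy,x-y\rangle\ge\alpha\|gx-gy\|^2$ with $\alpha>0$. Then $P_E(I-\alpha g)$ is nonexpansive [19], and its fixed point set is
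$$\mathrm{VI}(E,g)=\{x\in E:\langle gx,y-x\rangle\ge0\text{ for all }y\in E\}.$$

**Theorem 4.2** *Let $(E_i,g_i)$ be such pairs in $H_1$, and let $(E_i',g_i')$ and $(E_i'',g_i'')$ be such pairs in $H_2$. Suppose that*
$$\Omega=\{x:\ x\in\mathrm{VI}(E_i,g_i),\ A_1x\in\mathrm{VI}(E_i',g_i'),\ A_2x\in\mathrm{VI}(E_i'',g_i'')\text{ for all }i\}\ne\emptyset.$$
*If $U_i$, $S_i$, $T_i$ in* (11) *are the corresponding mappings $P_E(I-\alpha g)$, then the conclusions of Theorem 3.5 hold with $\Omega$ in place of $\Gamma$.*

### 4.3 The split equilibrium problem

Let $E$ be nonempty, closed and convex, and let $h:E\times E\to\mathbb R$ satisfy the following conditions for all $x,y,z\in E$:

- $h(x,x)=0$ and $h(x,y)+h(y,x)\le0$;
- $\limsup_{s\downarrow0}h(sz+(1-s)x,y)\le h(x,y)$;
- $h(x,\cdot)$ is convex and lower semicontinuous.

By [20], for each $x\in H$ there is a unique $z=T^hx\in E$ with $h(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in E$. The mapping $T^h$ is firmly nonexpansive, and its fixed point set is $\mathrm{EP}(h)=\{z\in E:h(z,y)\ge0\text{ for all }y\in E\}$.

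**Theorem 4.3** *Let $h_i$ be such bifunctions in $H_1$, and let $h_i'$ and $h_i''$ be such bifunctions in $H_2$. Suppose that*
$$\Omega=\{x:\ x\in\mathrm{EP}(h_i),\ A_1x\in\mathrm{EP}(h_i'),\ A_2x\in\mathrm{EP}(h_i'')\text{ for all }i\}\neq\emptyset.$$
*With $U_i=T^{h_i}$, $S_i=T^{h_i'}$ and $T_i=T^{h_i''}$ in* (11), *the conclusions of Theorem 3.5 hold with $\Omega$ in place of $\Gamma$.*

### 4.4 Chasing nested convex sets

Here closed convex sets $K_0\supset\dots\supset K_N$ with $d(u,K_N)\le R$ are revealed one at a time. A player must choose $x_n\in K_n$ before seeing $K_{n+1}$, and pays $\sum_{n=1}^N\nu(x_n-x_{n-1})$.

**Theorem 4.4** *For every continuous seminorm $\nu$, the worst-case cost of any deterministic player is at least $R\tau_N(\nu)$. The rule* (R1)–(R3) *with $r=R$ and $\eta=1$, which knows neither $\nu$ nor $N$, pays at most $140(1+\log N)^{5/2}R\tau_N(\nu)$.*

*Proof* For the lower bound, use the sets in the proof of Theorem 3.7(a), with $y_k$ the player's choices, and let $\theta\uparrow1$. For the upper bound, apply Theorem 3.4(c) with $K_n=K_N$ for $n>N$. □

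The initial distance is measured here in the Hilbert norm. For the Euclidean norm of $\mathbb R^d$ alone, the bounds of [14] have better logarithmic factors. The gain in Theorem 4.4 is that one rule serves all continuous seminorms, in any dimension.

## 5 An example for the main result

The following example is given in closed form. Let $H_1=\mathbb R^2$, $u=0$ and $S_i=T_i=I$. For $i\ge1$ put
$$b_i=\frac1{\sqrt i\,\log(i+2)},\qquad c_i=1+2\sum_{l<i}b_l^2,\qquad p_i=\big((-1)^ib_i,\ c_i\big).$$
The sequence $\{b_i\}$ is decreasing and square-summable, so $c_i$ increases to a finite limit $c_\infty$. Define
$$E_i=\{x:\langle p_i,x-p_i\rangle\ge0\},\qquad U_i=3P_{E_i}-2I.$$
For $z\in E_i$, Lemma 2.7(i) gives $\langle x-U_ix,x-z\rangle\ge\frac13\|x-U_ix\|^2$. Hence $U_i$ is continuous and $\frac13$-demicontractive, with $F(U_i)=E_i$.

For $l>i$,
$$\langle p_i,p_l-p_i\rangle\ge-2b_i^2+2c_ib_i^2\ge0 .$$
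So $p_n$ is the point of least norm in $E_1\cap\dots\cap E_n$, and $P_\Gamma0=(0,c_\infty)$.

The first coordinate of $p_n$ changes by $b_n+b_{n+1}$ when the next mapping is added. Thus the least-norm solutions of the truncated problems have infinite $p$-variation for every $p<2$.

For the same family, Theorem 3.5 and Corollary 3.6(ii) show that the sequence (11) has finite $p$-variation for every $p>1$. It converges to an exact solution within $\eta c_\infty$ of $(0,c_\infty)$, where $\eta>0$ may be chosen as small as we wish.

## 6 Conclusion

For infinite families of demicontractive mappings with closed residuals and a common solution, problem (1) can be solved by a strongly convergent sequence whose increments behave, up to logarithmic factors, like orthogonal vectors. This one sequence has nearly optimal worst-case movement in every continuous seminorm. For linear measurements, the number of $\varepsilon$-fluctuations falls from order $\varepsilon^{-2}$ to nearly $\varepsilon^{-1}$ once the limit is allowed to differ slightly from $P_\Gamma u$.

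We have not determined whether the logarithm in (3) can be removed, that is, whether $\sum_n(x_{n+1}-x_n)$ can always be made to converge unconditionally. We have also not treated the limits selected by a nonconstant viscosity mapping, or inexact evaluation of the Gaussian integrals.
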